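\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\std}{\mathrm{std}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\drob}{d_\mathrm{rob}}
\newcommand{\dvul}{d_\mathrm{vul}}
\newcommand{\dirr}{d_\mathrm{irr}}
\newcommand{\qrob}{q_\mathrm{rob}}
\newcommand{\qvul}{q_\mathrm{vul}}
\newcommand{\Srob}{\mathcal{S}_\mathrm{rob}}
\newcommand{\Svul}{\mathcal{S}_\mathrm{vul}}
\newcommand{\Sirr}{\mathcal{S}_\mathrm{irr}}
\newcommand{\Dtr}{\mathcal{D}^\mathrm{tr}}
\newcommand{\Dte}{\mathcal{D}^\mathrm{te}}
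\newcommand{\tA}{\widetilde{A}}

\title{A Short Proof of Universal Robustness for\\
Adversarially Pretrained Linear Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer that is adversarially pretrained once may be able to learn new tasks robustly from clean demonstrations. Kumano, Kera, and Yamasaki established this for one layer of linear attention in two steps: they found a global minimizer of the nonconvex pretraining loss, and they bounded its expected robust margin on unseen tasks. We give short, self-contained proofs of both steps, including the more general versions in their appendix. For the first, centering the rows of the key--query matrix splits the objective into three kinds of terms, all maximized by the same parameters. For the second, one Cauchy--Schwarz estimate replaces the expansion of mixed moments. The new proofs also determine every minimizer in the adversarial regime and remove the assumptions on third and fourth moments.
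\end{abstract}

\section{Introduction}
Small changes to an input can reverse the prediction of a neural network \citep{szegedy}. Training on worst-case perturbations protects against this \citep{goodfellow,madry}, but the expense normally recurs with every task. In-context learning \citep{brown} suggests a way to pay only once, since a pretrained transformer can pick up a task from its prompt.

\citet{kky}, henceforth KKY, showed that this can work for a single-layer linear transformer. Their main result has two halves. Their Theorem~3.4 identifies parameters that globally minimize the adversarial pretraining loss. Their Theorem~3.6 bounds from below the expected robust margin of those parameters over a large class of test distributions.

The optimal parameters are only an all-ones vector and an identity matrix, yet the proof of optimality is long. It tabulates 17 cases of an expectation, combines them into seven coefficients and eight affine forms, orders eight thresholds, and studies the derivative of a piecewise polynomial in each sign pattern. Some of the polynomials are left to accompanying code. The margin bound then uses three more tables, of mixed moments up to order four. We ask: \emph{Is there a direct reason why these parameters are optimal and robust?}

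There is. At the adversarial budget, the objective is unchanged when a constant is added to a row of the key--query matrix. Once the rows are centered, the objective can be maximized term by term. Our contributions are the following:
\begin{itemize}
\item We prove the pretraining theorem (Theorem~\ref{th:pre}). Its difficult case takes one identity and three elementary inequalities, whose equality cases give all the minimizers.
\item We prove the robustness theorem (Theorem~\ref{th:adv}) with explicit constants and with second moments only. One estimate handles both informative and irrelevant features.
\end{itemize}
The proofs use no result of KKY and no computer algebra.

\section{Related Work}
\textbf{Robust In-Context Learning.}
The model and the theorems reproved here are due to KKY, whose data model builds on the robust and non-robust features of \citet{tsipras} and \citet{ilyas}. We know of no other proof of these theorems. \citet{kumano26} shows that deep linear transformers asymptotically reach the robust Bayes error on Gaussian mixtures. That work uses $\ell_2$ attacks and a strictly convex loss, so it concerns a different optimization problem. \citet{fuwang} analyze in-context regression under perturbations of the embedded demonstrations.

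\textbf{Proof Techniques.}
Reducing one attention layer to a vector and a matrix is standard \citep{ahn,zhang}, as is solving the inner maximization by $\ell_1$--$\ell_\infty$ duality \citep{goodfellow}. We follow KKY in these steps, in the treatment of the standard model, and in the estimate of the clean part of the margin. Bounding a quadratic function on a cube by adding inequalities in a few variables each is a classical method; see the triangle inequalities of \citet{padberg}. What we add is the centered decomposition and its termwise bounds, a monotonicity argument for small budgets, and the estimate of the adversarial part of the margin.

\section{Theoretical Results}
\textbf{Notation.}
We write $[d]=\{1,\dots,d\}$, and $\one$, $\zero$, and $\bm I$ for all-ones, zero, and identity arrays. Inequalities between arrays are entrywise. The last coordinate of $\R^{d+1}$ carries the label, and we give it the index $0$ instead of $d+1$. For a real random variable, $\|X\|:=(\E X^2)^{1/2}$.

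\subsection{Problem Setup}
\textbf{Transformer.}
Let $(\bm x_n,y_n)\in\R^d\times\{\pm1\}$, $n\in[N+1]$, be i.i.d.\ samples from a distribution $\mathcal D$. The first $N$ are demonstrations, and the last is a query that the adversary moves by $\bm\Delta$. The prompt and the model are
\[
\bm Z=\begin{bmatrix}\bm x_1&\cdots&\bm x_N&\bm x_{N+1}+\bm\Delta\\ y_1&\cdots&y_N&0\end{bmatrix},
\qquad
\bm f=\frac1N\bm P\bm Z\bm M\bm Z^\top\bm Q\bm Z,
\]
where $\bm M=\operatorname{diag}(1,\dots,1,0)$ and $\bm P,\bm Q\in\R^{(d+1)\times(d+1)}$. The prediction $\hat y$ is the bottom-right entry of $\bm f$. For a budget $\epsilon\ge0$, the expected robust margin is
\[
\cM(\bm P,\bm Q;\mathcal D):=\E\Big[\min_{\|\bm\Delta\|_\infty\le\epsilon}y_{N+1}\hat y\Big].
\]

\textbf{Data Distributions.}
Training task $c$ has one robust feature, in position $c$. Test tasks are much more general.

\begin{assumption}[Training distributions]\label{as:tr}
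Fix $0<\lambda<1$. Under $\Dtr_c$, $c\in[d]$, the label $y$ is uniform on $\{\pm1\}$ and $yx_c=1$. Given $y$, the variables $yx_i$, $i\ne c$, are independent and uniform on $[0,\lambda]$.
\end{assumption}

\begin{assumption}[Test distribution]\label{as:te}
Partition $[d]$ into sets $\Srob,\Svul,\Sirr$ of sizes $\drob,\dvul,\dirr$, and put $\cI:=\Srob\cup\Svul$. The scale $s_i$ of feature $i$ equals $\alpha>0$, $\beta>0$, and $\gamma\ge0$ on the three sets, respectively. Under $\Dte$, with $\mu_i:=\E[yx_i]$ and constants $C_i>0$, $C_{i,2}\ge0$:
\begin{enumerate}
\item The label $y$ is uniform on $\{\pm1\}$.
\item $\mu_i=C_is_i$ for $i\in\cI$, $\E x_i=0$ for $i\in\Sirr$, and $\operatorname{Var}(yx_i)\le C_{i,2}s_i^2$ for all $i$.
\item The sum $\Gamma_i:=\sum_{j\in\cI}\operatorname{Cov}(yx_i,yx_j)$ is negative for at most $\qrob\drob$ indices in $\Srob$ and at most $\qvul\dvul$ indices in $\Svul$.
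\item For $i\in\Sirr$, the feature $x_i$ is independent of the vector $(y,(x_j)_{j\ne i})$. In particular, $\mu_i=0$.
\end{enumerate}
\end{assumption}

KKY also bound the third and fourth central moments, which we do not need. Item~4 is their independence condition, in the joint form that their proof uses.

\textbf{Pretraining.}
The in-context loss of KKY is $-J/d$, where $J$ is the total margin over the training tasks. Minimizing it is therefore the problem
\begin{equation}\label{eq:problem}
\max_{\bm P,\bm Q\in[0,1]^{(d+1)\times(d+1)}}J,
\qquad J:=\sum_{c=1}^d\cM(\bm P,\bm Q;\Dtr_c).
\end{equation}

\subsection{Adversarial Pretraining}
Let $\bm b^\top$ be the last row of $\bm P$, and let $\bm A=[\bm a_1\cdots\bm a_d]$ consist of the first $d$ columns of $\bm Q$. Put $\bm z:=(y\bm x,1)\in\R^{d+1}$, and let $\E_c$ denote expectation under $\Dtr_c$.

\begin{lemma}[Bilinear form of the objective]\label{le:red}
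Let $\bm G:=\frac1N\sum_{n\le N}\bm z_n\bm z_n^\top$ and $\bm w:=\bm A^\top\bm G\bm b$. For any distribution with finite second moments,
\begin{equation}\label{eq:margin}
\cM=\E[\bm w]^\top\E[y\bm x]-\epsilon\,\E\|\bm w\|_1 .
\end{equation}
On the feasible set of \eqref{eq:problem}, with $\bm\Sigma^c:=\E_c[\bm z\bm z^\top]$,
\begin{equation}\label{eq:J}
J=\sum_{c,k\in[d]}\big(\E_c[yx_k]-\epsilon\big)\,\bm b^\top\bm\Sigma^c\bm a_k .
\end{equation}
\end{lemma}

Define three budgets,
\[
\epsilon_\std:=\frac{\lambda(\lambda(d-2)+4)}{2(\lambda(d-1)+2)},\qquad
\epsilon_\adv:=\frac{1+(d-1)\lambda/2}{d},\qquad
\epsilon_\mathrm{str}:=\frac\lambda2+\frac32\,\frac{2-\lambda}{(d-1)\lambda^2+3},
\]
and the parameters
\[
\bm P^\std=\bm P^\adv:=\begin{bmatrix}\zero_{d,d+1}\\ \one_{d+1}^\top\end{bmatrix},\qquad
\bm Q^\std:=\begin{bmatrix}\one_{d+1,d}&\zero_{d+1}\end{bmatrix},\qquad
\bm Q^\adv:=\begin{bmatrix}\bm I_d&\zero_d\\ \zero_d^\top&0\end{bmatrix}.
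\]

\begin{theorem}[Optimal parameters; KKY, Theorems 3.4 and E.1]\label{th:pre}
For all $d,N\ge1$, the following pairs are global optimizers of \eqref{eq:problem}.
\begin{enumerate}
\item \textup{(Standard)} $(\bm P^\std,\bm Q^\std)$, if $0\le\epsilon\le\epsilon_\std$.
\item \textup{(Adversarial)} $(\bm P^\adv,\bm Q^\adv)$, if $\epsilon=\epsilon_\adv$.
\item \textup{(Strongly adversarial)} $(\zero,\zero)$, if $\epsilon\ge\epsilon_\mathrm{str}$.
\end{enumerate}
Moreover, if $d\ge2$ and $\epsilon=\epsilon_\adv$, a feasible pair is optimal exactly when $\bm b=\one$ and the upper-left $d\times d$ block of $\bm Q$ is $\bm I_d$.
\end{theorem}

Appendix~\ref{app:pre} contains the proofs. The theorem of KKY is a statement about optimality, not uniqueness, because $J$ ignores all entries outside $\bm b$ and $\bm A$. The last sentence of Theorem~\ref{th:pre} shows that the only further freedom at $\epsilon_\adv$ is the label row of $\bm A$.

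\textbf{Why the Identity Is Optimal.}
The budget $\epsilon_\adv$ is the mean of $yx_k$ over all training tasks. A weight shared by all query coordinates therefore earns exactly what the adversary takes away, and only the deviation of each row of $\bm A$ from its mean matters. For each feature row, the best choice is $\bm b=\one$ with a single one on the diagonal. The label row can profit from lowering some $b_j$, but its gain is less than the loss on the $j$-th diagonal term.

\subsection{Universal Robustness}
From here on, $\epsilon\ge0$ is an arbitrary test-time budget. Let $L:=y+\sum_jx_j$, and let $C_{\min}$, $C_{\max}$, and $\sigma^2$ be the smallest $C_i$, the largest $C_i$, and the largest $C_{i,2}$ over $i\in\cI$ (all three are $1$ if $\cI$ is empty). Put
\[
R:=\drob\alpha+\dvul\beta,\qquad V:=\drob\alpha^2+\dvul\beta^2 .
\]

\textbf{Standard Pretraining.}
For comparison, we first record the margin of the standard model.

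\begin{theorem}[Standard model; KKY, Theorem 3.5]\label{th:std}
Under Assumption~\ref{as:te}, $\E[L^2]\ge1$ and
\[
\cM(\bm P^\std,\bm Q^\std;\Dte)\le\E[L^2]\,(C_{\max}R-d\epsilon).
\]
\end{theorem}

\textbf{Adversarial Pretraining.}
Set $\rho:=C_{\max}\sigma^2/C_{\min}^3$, $K^2:=\max\{1,\max_{i\in[d]}(C_i^2+C_{i,2})\}$, and
\[
B:=(R+1)\Big(R+\frac{\dirr\gamma}{\sqrt N}\Big)+\dirr\Big(\sqrt{\frac{\dirr}{N}}+1\Big)\gamma^2 .
\]

\begin{theorem}[Adversarial model; KKY, Theorems 3.6 and F.1]\label{th:adv}
Under Assumption~\ref{as:te},
\begin{equation}\label{eq:adv}
\cM(\bm P^\adv,\bm Q^\adv;\Dte)\ge
C_{\min}^3R\big\{(1-\rho\qrob)\drob\alpha^2+(1-\rho\qvul)\dvul\beta^2\big\}+C_{\min}^2V-2K^2B\epsilon .
\end{equation}
In particular, if $\delta:=1-\rho\max\{\qrob,\qvul\}>0$, then
\[
\cM(\bm P^\adv,\bm Q^\adv;\Dte)\ge\min\{\delta C_{\min}^3,C_{\min}^2\}\,(R+1)V-2K^2B\epsilon .
\]
\end{theorem}

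Both theorems are proved in Appendix~\ref{app:rob}. When $\dirr=0$, the standard margin is nonpositive once $\epsilon$ reaches a constant times $R/d$, the plain average of the feature scales. For $\delta>0$, the adversarial margin stays positive up to a constant times $V/R$, the average in which each scale is weighted by itself. This weighting is the preference for robust features that KKY identified.

\section{Conclusion and Limitations}
The optimality of the adversarially pretrained parameters follows from centering and termwise bounds, and their robustness follows from second moments. The setting remains that of KKY: one linear attention layer, parameters in $[0,1]$, and $\ell_\infty$ attacks on the query. As in their work, the guarantee concerns the expected margin of the particular optimizer $(\bm P^\adv,\bm Q^\adv)$, and the budgets between the three regimes are not covered. We have not revisited their separate results on clean accuracy and on the number of demonstrations.

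\appendix

\section{Proof of Lemma~\ref{le:red} and Theorem~\ref{th:pre} (Pretraining)}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{le:red}]
The $n$-th demonstration is the column $y_n\bm z_n$, so $\bm Z\bm M\bm Z^\top/N=\bm G$ and $\hat y=\bm w^\top(\bm x_{N+1}+\bm\Delta)$. The worst perturbation lowers the margin by $\epsilon\|\bm w\|_1$. Since $\bm w$ is independent of the query, \eqref{eq:margin} follows. Under $\Dtr_c$ we have $\bm z\ge\zero$. For feasible parameters this gives $\|\bm w\|_1=\sum_kw_k$, while $\E_c[w_k]=\bm b^\top\bm\Sigma^c\bm a_k$. Summing \eqref{eq:margin} over $c$ yields \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pre}]
Let $m:=\lambda/2$ and $v:=\lambda^2/3$ be the first two moments of the uniform law on $[0,\lambda]$. Note that $0<m^2<v<m<1/2$. The mean $\E_c[yx_k]$ is $1$ if $c=k$ and $m$ otherwise. The matrix $\bm\Sigma^c$ is symmetric with $\Sigma^c_{00}=1$, and for distinct $i,j\in[d]$,
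\begin{equation}\label{eq:Sigma}
\Sigma^c_{0j}=\begin{cases}1&c=j\\ m&c\ne j,\end{cases}\qquad
\Sigma^c_{jj}=\begin{cases}1&c=j\\ v&c\ne j,\end{cases}\qquad
\Sigma^c_{ij}=\begin{cases}m&c\in\{i,j\}\\ m^2&c\notin\{i,j\}.\end{cases}
\end{equation}

\medskip\noindent\textbf{Adversarial.}
At $\epsilon=\epsilon_\adv$ we have $\E_c[yx_k]-\epsilon=(1-m)(\delta_{ck}-1/d)$, with $\delta_{ck}$ the Kronecker delta. Center the rows of $\bm A$:
\[
\tA_{jc}:=A_{jc}-\frac1d\sum_{k=1}^dA_{jk},\qquad\text{so that}\qquad
\sum_{c=1}^d\tA_{jc}=0,\qquad|\tA_{jc}|\le\theta:=1-\frac1d .
\]
Then \eqref{eq:J} becomes
\[
\frac{J}{1-m}=\sum_{i,j=0}^db_i\sum_{c=1}^d\Sigma^c_{ij}\tA_{jc}.
\]
Because the rows sum to zero, we may subtract from each $\Sigma^c_{ij}$ its value in the lower line of \eqref{eq:Sigma}, and drop the term $i=j=0$. Only $c\in\{i,j\}$ survives. The terms involving the label row add up to $(1-m)\sum_{j\in[d]}b_j\tA_{0j}$, which equals $-(1-m)\sum_{j\in[d]}(1-b_j)\tA_{0j}$. Hence
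\begin{equation}\label{eq:split}
\frac{J}{1-m}=\sum_{j=1}^d\big\{(1-m)X_j+Y_j+m(1-m)S_j\big\},
\end{equation}
where
\[
X_j:=b_0\tA_{jj},\qquad
Y_j:=(1-v)b_j\tA_{jj}-(1-m)(1-b_j)\tA_{0j},\qquad
S_j:=\sum_{i\in[d]\setminus\{j\}}b_i(\tA_{ji}+\tA_{jj}).
\]
The first two are bounded at once, using $v<m$ for the second:
\begin{equation}\label{eq:XY}
X_j\le\theta,\qquad
Y_j\le\theta\big\{(1-v)b_j+(1-m)(1-b_j)\big\}\le(1-v)\theta .
\end{equation}
For the third, fix $j$ and write $t_i:=A_{ji}\in[0,1]$. Since
\[
d(\tA_{ji}+\tA_{jj})=\sum_{k\in[d]\setminus\{i,j\}}(t_i+t_j-2t_k),
\]
grouping $(i,k)$ with $(k,i)$ gives a sum over unordered pairs,
\[
dS_j=\sum_{\{i,k\}\subseteq[d]\setminus\{j\}}\big[b_i(t_i+t_j-2t_k)+b_k(t_k+t_j-2t_i)\big].
\]
Each bracket is linear in $(b_i,b_k)\in[0,1]^2$. Its values at the four corners are
\[
0,\qquad t_i+t_j-2t_k,\qquad t_k+t_j-2t_i,\qquad 2t_j-t_i-t_k,
\]
and none exceeds $2$. There are $\binom{d-1}{2}$ pairs, so
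\begin{equation}\label{eq:S}
S_j\le(d-1)(d-2)/d .
\end{equation}
If $\bm b=\one$ and the feature rows of $\bm A$ form $\bm I_d$, then $\tA_{jj}=\theta$ and every bracket equals $2$. Thus \eqref{eq:XY} and \eqref{eq:S} hold with equality for all $j$, and by \eqref{eq:split} these parameters are optimal.

Conversely, every optimizer must attain equality in \eqref{eq:XY}. For $d\ge2$ we have $\theta>0$, so $X_j=\theta$ forces $b_0=1$ and $A_{jk}=\delta_{jk}$ for $k\in[d]$, and $Y_j=(1-v)\theta$ forces $b_j=1$.

\medskip\noindent\textbf{Strongly Adversarial.}
For any $\epsilon$, we can write \eqref{eq:J} as
\[
J=\sum_{k=1}^d\bm b^\top\bm H^k\bm a_k,\qquad
\bm H^k:=(1-\epsilon)\bm\Sigma^k-(\epsilon-m)\sum_{c\ne k}\bm\Sigma^c .
\]
By \eqref{eq:Sigma} and $v<m$, we have $\bm\Sigma^c\ge v\bm\Sigma^k$ for all $c,k$. If $\epsilon\ge\epsilon_\mathrm{str}=m+\frac{1-m}{1+(d-1)v}$, it follows that
\[
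\bm H^k\le\big\{1-\epsilon-(d-1)v(\epsilon-m)\big\}\bm\Sigma^k\le\zero .
\]
So $J\le0$, and the zero parameters attain $0$.

\medskip\noindent\textbf{Standard.}
If $\epsilon\le m$, then $\bm H^k\ge\zero$, so $\bm b=\one$ and $\bm A=\one$ are optimal. This completes Theorem~3.4 of KKY, whose standard regime is $\epsilon=0$.

To cover the whole interval $\epsilon\le\epsilon_\std$ of their Theorem~E.1, we show that
\begin{equation}\label{eq:mono}
\bm H^k\bm u\ge\zero\qquad\text{for all }\bm u\in[0,1]^{d+1}\text{ with }u_k=1 .
\end{equation}
Given \eqref{eq:mono}, none of the following three steps decreases $J$, and together they take any feasible point to $(\bm b,\bm A)=(\one,\one)$. First raise every $A_{kk}$ to $1$; the $k$-th column of $\bm H^k$ is nonnegative by \eqref{eq:mono}. Next raise $\bm b$ to $\one$; now $\bm H^k\bm a_k\ge\zero$. Finally raise $\bm A$ to $\one$; by symmetry, $\one^\top\bm H^k=(\bm H^k\one)^\top\ge\zero$.

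The entries of $\bm H^k$ decrease with $\epsilon$, so it suffices to check \eqref{eq:mono} at $\epsilon_\std$. With $\kappa:=1+(d-2)m$, we have $\epsilon_\std=m(\kappa+1)/(\kappa+m)$, and there
\[
\bm H^k=\frac{1-m}{\kappa+m}\,\bm T,\qquad\bm T:=\kappa\bm\Sigma^k-m\sum_{c\ne k}\bm\Sigma^c .
\]
The entries $T_{00},T_{0k},T_{kk}$ are at least $\kappa-(d-1)m=1-m$. For distinct $i,j\in[d]\setminus\{k\}$, \eqref{eq:Sigma} gives
\[
T_{j0}=0,\qquad T_{jk}=\kappa m(1-m),\qquad T_{jj}=v-m<0,\qquad T_{ji}=-m^2(1-m)<0 .
\]
Thus rows $0$ and $k$ of the symmetric matrix $\bm T$ are nonnegative, and every other row $j$ satisfies
\[
(\bm T\bm u)_j\ge\kappa m(1-m)+(v-m)-(d-2)m^2(1-m)=v-m^2>0 .\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{th:std} and~\ref{th:adv} (Robustness)}\label{app:rob}
A subscript $n$ denotes evaluation at the $n$-th demonstration. Note that $\one^\top\bm z=yL$.

\begin{proof}[Proof of Theorem~\ref{th:std}]
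Every entry of $\bm w$ equals $\frac1N\sum_nL_n^2\ge0$, so \eqref{eq:margin} gives $\cM=\E[L^2](\sum_i\mu_i-d\epsilon)$. Finally, $\sum_i\mu_i\le C_{\max}R$ and $\|L\|\ge\E[yL]=1+\sum_i\mu_i\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adv}]
Here $w_i=\frac1N\sum_nL_nx_{n,i}$. Write $L=U+W$, where
\[
U:=y+\sum_{j\in\cI}x_j,\qquad W:=\sum_{j\in\Sirr}x_j .
\]
Applying item~4 of Assumption~\ref{as:te} to one irrelevant feature at a time shows that these features are mutually independent and jointly independent of $(y,(x_j)_{j\in\cI})$. They are also centered, so
\[
\|x_i\|\le Ks_i,\qquad\|U\|\le K(R+1),\qquad\|W\|\le K\gamma\sqrt{\dirr},
\]
and the last bound also holds for $W-x_i$ when $i\in\Sirr$. We estimate the two terms of \eqref{eq:margin} in turn.

\medskip\noindent\textbf{Clean Term.}
Only $i\in\cI$ contributes, and for such $i$,
\[
\E w_i=\E[Ux_i]=\mu_i\Big(1+\sum_{j\in\cI}\mu_j\Big)+\Gamma_i .
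\]
By Cauchy--Schwarz, $\Gamma_i\ge-\sigma^2s_iR$. Using this at the indices where $\Gamma_i<0$, which item~3 counts, we obtain
\begin{equation}\label{eq:clean}
\sum_i\mu_i\,\E w_i\ge C_{\min}^2V(1+C_{\min}R)-C_{\max}\sigma^2R\,(\qrob\drob\alpha^2+\qvul\dvul\beta^2).
\end{equation}

\medskip\noindent\textbf{Adversarial Term.}
Suppose $L=D+F$, where $F$ is independent of $x_i$ and $\E[Fx_i]=0$. The variables $F_nx_{n,i}$ are then i.i.d.\ and centered, with norm $\|F\|\|x_i\|$. Therefore
\[
\E|w_i|\le\E|Dx_i|+\Big\|\frac1N\sum_nF_nx_{n,i}\Big\|\le\|x_i\|\Big(\|D\|+\frac{\|F\|}{\sqrt N}\Big).
\]
Take $F=W$ for $i\in\cI$, and $F=L-x_i$ for $i\in\Sirr$. Summing over $i$,
\begin{equation}\label{eq:l1}
\E\|\bm w\|_1\le K^2R\Big(R+1+\frac{\gamma\sqrt{\dirr}}{\sqrt N}\Big)
+K^2\dirr\gamma\Big(\gamma+\frac{R+1+\gamma\sqrt{\dirr}}{\sqrt N}\Big).
\end{equation}
The right-hand side equals $K^2(B+R\gamma\sqrt{\dirr/N})$, which is at most $2K^2B$ because $\sqrt{\dirr}\le\dirr$. Substituting \eqref{eq:clean} and \eqref{eq:l1} into \eqref{eq:margin} proves \eqref{eq:adv}. The final claim follows because the braces in \eqref{eq:adv} are at least $\delta V$.
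\end{proof}

\end{document}
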